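# Near-Optimal Conjunctive Discriminants for Traces of Markov Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is it hard to explain timing differences by conjunctions when the traces come from a program? Tizpaz-Niari et al. proved that finding the best conjunctive discriminant is NP-hard for arbitrary trace sets. We show that near-optimal discriminants can be learned whenever the traces are runs of a finite Markov chain on the observed program locations and the rules forbid locations. The chain may be unknown and need not mix, and the labels are arbitrary.

Let $\eta$ be the optimal error plus $\varepsilon$. For two labels, a greedy algorithm finds in polynomial time a conjunctive discriminant with error $O(\eta\log^2(1/\eta))$ for small $\eta$, whatever the size of the program. For any fixed number of labels, the same bound holds if rules may refer to earlier rules. A predictor that is not a conjunctive discriminant achieves error $\eta$ itself, in polynomial time for fixed $\varepsilon$ and a fixed number of labels. We also show that an isolated fastest cluster of running times always has an accurate conjunctive explanation.

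## 1 Introduction

An analyst who sees a program run quickly on some inputs and slowly on others wants to know which parts of the code are responsible. Tizpaz-Niari, Černý, Chang, Sankaranarayanan and Trivedi [17] formalized this task as *trace-set discrimination*. Traces receive noisy timing labels, and the goal is an ordered list of conjunctions, one per label, that fits them best. They proved the problem NP-hard and solved instances by integer programming. They also observed that a greedy tree learner, for which they had no guarantee, was about as accurate and much faster.

Worst-case theory offers little hope for a fast method with a guarantee. Even when some conjunction errs on an arbitrarily small constant fraction of the examples, it is NP-hard to find one that is noticeably better than guessing [10]. The best published approximation ratios are about $n^{1/3}$ for $n$ predicates [2, 7].

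These results treat a trace as an arbitrary bit vector. We use the fact that it is a walk through a control-flow graph, and we assume that the walk is Markovian. Write $n$ for the number of locations, $K$ for the number of labels and $\mathrm{OPT}$ for the error of the best conjunctive discriminant. For $\varepsilon\in(0,1)$, put
$$\eta=\mathrm{OPT}+\varepsilon,\qquad L=\ln(eK/\eta).$$
Our contributions, all under the Markov assumption, are the following.

- **Greedy learning is nearly optimal.** For two labels, a greedy algorithm returns a conjunctive discriminant with error $O(\eta L^2)$. For $K$ labels its error is $O(\sqrt{K\eta L})$. It uses $\mathrm{poly}(n,K,1/\varepsilon)$ traces (Theorem 2).
- **Contexts give near-linear error for more labels.** If a predicate may mention which earlier rules have already been violated, the error is $O(\eta L(K+L))$, using $\mathrm{poly}(n,2^K,1/\varepsilon)$ traces (Theorem 3).
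- **The optimum can be matched by other predictors.** Error $\mathrm{OPT}+\varepsilon$ is achievable with $(n+1)^{\tilde O(K^3/\varepsilon)}$ traces (Theorem 4). With a conjunctive discriminant as output, the same guarantee is NP-hard (Theorem 1).
- **Explanations exist.** Suppose that time is additive and that the fastest cluster is isolated up to outliers of probability $\rho$. Then one conjunction over transitions describes that cluster with error at most $2\sqrt\rho$ (Theorem 5).

All algorithms run in time polynomial in their sample size and the total length of the sampled traces.

The model has two restrictions. First, the observed location must determine the law of the next step. This covers probabilistic control-flow graphs with loops, and deterministic finite-state programs that read independent input symbols and have their state recorded. It does not cover unbounded recursion or correlations through unrecorded data. Second, our atomic predicates say that a location is *not* visited. In loop-free programs they can also express that a location *is* visited (Section 3).

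## 2 Why Control Flow Helps

Consider a photo service in which a request is slow when it runs one of $k$ filters, each used by a $1/k$ fraction of the slow requests. The right explanation of the fast requests is "no filter is run." A greedy learner searches for it by repeatedly forbidding the location with the smallest proportion of fast traces among its remaining visitors.

An arbitrary trace set can mislead this learner. Add one trace that runs every filter, give it the same probability as the ordinary uses of a single filter, and mislabel it as fast. The noise rate is $O(1/k)$, but half the visitors of every filter now look fast. A few mislabeled traces have spoiled the evidence about all the relevant locations.

In a Markov program, a run that reaches a filter continues in the same way regardless of its history. If runs usually meet no further filter, then runs that meet many filters are exponentially rare. If runs usually meet many more filters, then the evidence from each filter can be given a small weight. Section 4.1 makes this precise for every set of locations at once. The argument survives each greedy step, because forbidding a location leaves a Markov program.

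## 3 Trace Discrimination for Markov Programs

Let $V$ be a set of $n$ *locations*. A *trace* is a nonempty finite sequence of locations.

**Definition 1 (Markov programs).** A measure $\mu$ on traces is *Markov* if it has total mass at most $1$ and there are nonnegative functions $s,p,f$ with
$$\mu(v_1\cdots v_k)=s(v_1)\,p(v_1,v_2)\cdots p(v_{k-1},v_k)\,f(v_k).$$
A *Markov program* is a Markov measure $P$ of mass $1$.

The law of any finite Markov chain that stops almost surely is a Markov program. For $B\subseteq V$, let $\mathrm{hit}(B)$ be the event that the trace visits $B$, and let $\mathrm{avoid}(B)$ be its complement.

**Lemma 1.** *The restriction of a Markov measure to $\mathrm{avoid}(B)$ is Markov. After normalization, every nonzero Markov measure is the law of a Markov chain that stops almost surely.*

*Proof.* For the first claim, set $s(v)$ and $p(\cdot,v)$ to zero for $v\in B$.

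For the second, delete all locations that lie on no trace of positive measure. Let $h(v)$ be the total weight, under $p$ and $f$, of the traces that start at $v$. Then $0<h(v)<\infty$ and $h(u)=f(u)+\sum_v p(u,v)h(v)$. Start at $v$ with probability proportional to $s(v)h(v)$. From $u$, move to $v$ with probability $p(u,v)h(v)/h(u)$ and stop with probability $f(u)/h(u)$. The factors $h$ telescope. ∎

The learner receives independent pairs $(\tau,y)$, where $\tau$ is drawn from an unknown Markov program and $y\in\{1,\dots,K\}$, with $K\ge2$. The conditional law of $y$ given $\tau$ is arbitrary. We write $P$ for the joint law as well.

**Definition 2 (Conjunctive discriminants).** A *conjunctive discriminant* is a tuple $\Psi=(B_1,\dots,B_{K-1})$ of subsets of $V$. With $B_K=\emptyset$, it gives a trace $\tau$ the least label $i$ such that $\tau$ avoids $B_i$. Its *error* is $P(\Psi(\tau)\ne y)$, and $\mathrm{OPT}$ is the least error of any conjunctive discriminant.

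This is the definition in [17], with the atomic predicates "$v$ is not visited." There, each trace carries a distribution over labels. If $y$ is drawn from that distribution, the error is one minus their weighted accuracy.

Transitions can be made into locations by subdividing them, which preserves the Markov property. Suppose that the program is loop-free, with one entry and one exit, and fix a topological order. A trace visits $v$ exactly when it avoids every transition that jumps over $v$. For such programs, Definition 2 therefore includes all conjunctions of positive and negative literals.

The Markov assumption does not make exact optimization easy.

**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that finding a conjunctive discriminant with error at most $\mathrm{OPT}+\varepsilon_0$ is NP-hard, even for two labels and an explicitly given loop-free Markov program.*

*Proof.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than $1$ [1]. Take a cubic graph with $N$ vertices and minimum cover size $c\ge N/2$, and orient its edges arbitrarily.

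For each vertex $u$, create locations $u',u''$ and three traces. The trace $u'u''$ has weight $3$ and label $1$. The traces $u'$ and $u''$ each have weight $1$ and label $2$. For each edge $(u,v)$, add the trace $u'v''$ with weight $1$ and label $2$. These weights have the form in Definition 1 with $s=f=1$, and we divide by their total, $6.5N$.

The three traces of $u$ contribute misclassified weight $2$, $4$ or $3$ when $B_1$ contains zero, one or two of $u',u''$, respectively. So we may assume that $B_1$ contains both or neither. An uncovered edge costs $1$, as does adding one of its endpoints.

Thus every discriminant with misclassified weight $2N+k$ yields a cover of size at most $k$, and the optimum weight is $2N+c$. Additive error $\varepsilon_0$ gives a cover of size at most $c+6.5\varepsilon_0N\le(1+13\varepsilon_0)c$. ∎

## 4 Discriminant Analysis

We first replace the event $\mathrm{hit}(B)$ by a linear score with light tails. The score is used only in the analysis.

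### 4.1 Last-Visit Weights

The weights below come from the classical last-exit decomposition. Part (b) is a form of Kac's moment formula [13], and its case $k=2$ is the idea behind the capacity estimate of Benjamini, Pemantle and Peres [3].

**Lemma 2.** *Let $\mu$ be Markov, $B\subseteq V$ and $m=\mu(\mathrm{hit}(B))$. There are weights $w_v\in[0,1]$ such that the score $Z(\tau)=\sum_{v\in B}w_v\mathbf 1[v\in\tau]$ satisfies:*

*(a) $\int Z\,d\mu=m$;*

*(b) $\int Z^k\,d\mu\le k!\,m$ for every integer $k\ge1$;*

*(c) $\mu(\mathrm{hit}(B),\,Z\le\delta)\le\delta m$ for every $\delta>0$;*

*(d) $\int Z\,d\nu\le2\alpha\ln(e/\alpha)$ for every $\alpha\in(0,1]$ and every measure $\nu\le\mu$ with $\nu(\mathrm{hit}(B))\le\alpha$.*

*Proof.* The case $m=0$ is trivial. Parts (a)–(c) are homogeneous in $\mu$, so we prove them for the chain in Lemma 1. Deleted locations get weight zero.

Let $w_v$ be the probability that the last location of $B$ visited by a run started at $v$ is $v$ itself. Let $F(u,v)$ be the probability that a run started at $u$ visits $v$, so that $F(v,v)=1$. Let $t(v)$ be the time of the first visit to $v$.

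By the strong Markov property at $t(v)$, a run from $u$ has $v$ as its last location in $B$ with probability $F(u,v)w_v$. These events are disjoint, so
$$\sum_{v\in B}F(u,v)w_v\le1.\tag{1}$$
For a run from the initial distribution, the corresponding events partition $\mathrm{hit}(B)$. This proves (a).

For (b), expand $Z^k$ and sort each tuple of locations by first visit:
$$Z^k\le k!\sum_{v_1,\dots,v_k\in B}w_{v_1}\cdots w_{v_k}\,\mathbf 1[t(v_1)\le\dots\le t(v_k)<\infty].$$
The indicated event has probability at most $\Pr(v_1\in\tau)\prod_{j<k}F(v_j,v_{j+1})$. Sum over $v_k,\dots,v_2$ using (1), and then over $v_1$ using (a).

For (c), let $Z_v$ be the total weight of the distinct locations of $B$ seen up to and including time $t(v)$. It is known at that time, and $Z_v\le Z$. Splitting according to the last location in $B$ and using the strong Markov property gives
$$\Pr(\mathrm{hit}(B),Z\le\delta)\le\mathbb E\sum_{v\in B}w_v\mathbf 1[t(v)<\infty,\ Z_v\le\delta].$$
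The sum on the right is at most $\delta$ on every trace, and it vanishes on $\mathrm{avoid}(B)$.

For (d), part (b) gives $\int_{\mathrm{hit}(B)}e^{Z/2}\,d\mu\le2m\le2$. Since $z\le b+e^{(z-b)/2}$ for all $z$ and $b$, we have $\int Z\,d\nu\le b\alpha+2e^{-b/2}$ for $b\ge0$. Take $b=2\ln(1/\alpha)$. ∎

### 4.2 Greedy Approach

The procedure takes a sample of labeled traces and a target label.

> **Greedy.** Start with $C_0=\emptyset$. Call a sampled trace *alive* at step $t$ if it avoids $C_t$. Among the locations visited by an alive trace, choose $v$ with the smallest fraction of the target label among its alive visitors. Set $C_{t+1}=C_t\cup\{v\}$. Stop when no trace is alive, and return the list $C_0,C_1,\dots$.

This is the ratio rule familiar from set cover and rule learning [6, 15]. Let $Y$ be the event that the label is the target.

**Lemma 3.** *Let $\mu$ be a measure on labeled traces whose trace marginal is Markov on $n$ locations. Suppose that $B\subseteq V$ satisfies*
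$$\mu(Y,\mathrm{hit}(B))\le\alpha,\qquad\mu(\neg Y,\mathrm{avoid}(B))\le\beta,$$
*where $0<\alpha\le1$. Put $\ell=\ln(e/\alpha)$.*

*Run Greedy on an empirical measure $\hat\mu$ of mass at most $1$. Suppose that, for all $C$ and $v$, the measures $\mu$ and $\hat\mu$ differ by at most $\gamma\le\alpha/(n+1)$ on every Boolean combination of $Y$, $\mathrm{hit}(B)$, $\mathrm{hit}(C)$ and $\mathrm{hit}(\{v\})$. Then some returned set $C$ satisfies*
$$\hat\mu(Y,\mathrm{hit}(C))+\hat\mu(\mathrm{avoid}(C),\mathrm{hit}(B))\le36\alpha\ell^2+7\sqrt{\alpha\beta\ell}.$$

*Proof.* Put $\theta=12\alpha\ell+\sqrt{12\alpha\beta\ell}$ and
$$A_t=\mathrm{avoid}(C_t),\qquad m_t=\hat\mu(A_t,\mathrm{hit}(B)),\qquad M_t=\hat\mu(A_t,\neg Y).$$
Let $t^*$ be the first step with $m_{t^*}\le\theta$. It exists because eventually no trace is alive.

Fix $t<t^*$. By Lemma 1, the restriction of $\mu$ to $A_t$ has a Markov trace marginal. Apply Lemma 2 to this restriction, taking $\nu$ to be its part with the target label. The weights sum to at most $n$, so
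$$\sum_{v\in B}w_v\,\hat\mu(A_t,v\in\tau)\ge m_t-(n+1)\gamma\ge m_t/2,$$
$$\sum_{v\in B}w_v\,\hat\mu(A_t,v\in\tau,Y)\le2\alpha\ell+n\gamma\le3\alpha\ell.$$
Some location of $B$ therefore has target fraction at most $6\alpha\ell/m_t\le1/2$, and so does the location chosen by Greedy.

This step removes mass $M_t-M_{t+1}$ outside $Y$. It therefore removes mass at most $12\alpha\ell(M_t-M_{t+1})/m_t$ inside $Y$. Since $m_t\ge\max(\theta,M_t-\beta-\gamma)$, summing over $t<t^*$ gives
$$\hat\mu(Y,\mathrm{hit}(C_{t^*}))\le12\alpha\ell\int_0^1\frac{dx}{\max(\theta,x-\beta-\gamma)}\le12\alpha\ell\Big(\frac\beta\theta+2+\ln\frac1\alpha\Big).$$
The right side is at most $24\alpha\ell^2+\sqrt{12\alpha\beta\ell}$. Adding $m_{t^*}\le\theta$ proves the lemma. ∎

**Theorem 2.** *For every Markov program and every labeling, a polynomial-time algorithm using $\mathrm{poly}(n,K,1/\varepsilon)$ traces returns, with probability at least $2/3$, a conjunctive discriminant with error*
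$$O(\eta L^2)\ \text{ if }K=2,\qquad O\big(\sqrt{K\eta L}\big)\ \text{ for every }K.$$
*The implied constants are absolute.*

*Proof.* Let $\hat P$ be the empirical law. For each $i<K$, run Greedy with target $i$. From its list, choose the set $D_i$ that minimizes
$$e_i(C)=\hat P(y=i,\mathrm{hit}(C))+\hat P(y>i,\mathrm{avoid}(C)).$$
Return $(D_1,\dots,D_{K-1})$. A prediction larger than $y$ is counted in $e_y$, and a prediction $i<y$ is counted in $e_i$.

We may assume $\eta\le1/2$. Fix an optimal discriminant $(B_1,\dots,B_{K-1})$ and put
$$\alpha_i=P(y=i,\mathrm{hit}(B_i))+\eta/K.$$
The events here are disjoint errors of that discriminant. Hence $\sum_i\alpha_i\le2\eta\le1$ and $\ln(e/\alpha_i)\le L$. Similarly, $P(y>i,\mathrm{avoid}(B_i))\le\mathrm{OPT}$.

Put $\gamma=\varepsilon/(K(n+1))$. Consider all Boolean combinations of $\{y=i\}$, $\{y>i\}$, $\mathrm{hit}(B_i)$, $\mathrm{hit}(C)$ and $\mathrm{hit}(\{v\})$, over all $i,C,v$. There are $O(Kn2^n)$ of them. By Hoeffding's inequality, $O((n+\log K)/\gamma^2)$ traces estimate them all to within $\gamma$ with probability at least $2/3$.

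On this event, Lemma 3 gives
$$e_i(D_i)\le\eta+36\alpha_iL^2+7\sqrt{\alpha_i\beta_iL}\tag{2}$$
for any $\beta_i\ge P(y\ne i,\mathrm{avoid}(B_i))$. The true error is at most $\sum_ie_i(D_i)+K\gamma$.

If $K=2$, take $\beta_1=\eta$ to obtain $O(\eta L^2)$. In general, take $\beta_i=1$. By Cauchy–Schwarz, the error is
$$O\big(K\eta+\eta L^2+\sqrt{K\eta L}\big).$$
We may assume $K\eta L\le1$, and we always have $\eta L^3=O(K)$. The last term therefore dominates. ∎

*Remark (likelihood).* Suppose that $K=2$ and that each trace carries a label distribution $d$ with all entries at least $e^{-\Lambda}$. Let $\mathcal L^*$ be the least expected negative log-likelihood of a conjunctive discriminant, and train on the most likely labels. Each disagreement with that label costs between $\ln2$ and $\Lambda$. Hence $\mathrm{OPT}\le\mathcal L^*/\ln2$, and the output has expected negative log-likelihood at most $\mathcal L^*+O(\Lambda\eta L^2)$. For bounded $\Lambda$, Theorem 2 thus also approximates the maximum likelihood objective of [17].

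### 4.3 Contextual Approach

The square root in Theorem 2 arises because, while learning rule $i$, Greedy spends effort on traces that earlier rules already handle. One can discard those traces, as [17] does, but the remaining measure need not be Markov. Recording which rules have been violated restores the Markov property.

**Definition 3 (Contextual discriminants).** A *contextual discriminant* consists of sets $D_i\subseteq V\times2^{\{1,\dots,i-1\}}$ for $i<K$. It scans a trace while maintaining a set $\sigma$ of violated rules, initially empty. At a location $v$ it considers $i=1,\dots,K-1$ in order, and adds $i$ to $\sigma$ if
$$(v,\ \sigma\cap\{1,\dots,i-1\})\in D_i.$$
It outputs the least label outside the final set $\sigma$.

Each rule is still a conjunction. Its predicates have the form "$v$ is never visited in context $\sigma$." For $K=2$, this is Definition 2.

**Theorem 3.** *For every Markov program and every labeling, an algorithm using $\mathrm{poly}(n,2^K,1/\varepsilon)$ traces returns, with probability at least $2/3$, a contextual discriminant with error $O(\eta L(K+L))$. It runs in time polynomial in the total length of its sample. Here $\mathrm{OPT}$ still refers to Definition 2.*

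*Proof.* Suppose that $D_1,\dots,D_{i-1}$ have been chosen, and let $G_i$ be the event that all these rules are violated. Annotate each position of a trace with the set of these rules violated so far, including at that position. Run Greedy with target $i$ on the annotated sample traces in $G_i$. From its list, choose $D_i$ to minimize
$$e_i(C)=\hat P(G_i,y=i,\mathrm{hit}(C))+\hat P(G_i,y>i,\mathrm{avoid}(C)).$$
The empirical error of the final discriminant is $E=\sum_ie_i(D_i)$.

The next annotation is a function $U(\sigma,v)$ of the current annotation and the next location. The annotated law restricted to $G_i$ is therefore Markov on at most $n2^K$ locations, with factors
$$s'(v,\sigma)=s(v)\,\mathbf 1[\sigma=U(\emptyset,v)],$$
$$p'((u,\sigma),(v,\sigma'))=p(u,v)\,\mathbf 1[\sigma'=U(\sigma,v)],$$
$$f'(v,\sigma)=f(v)\,\mathbf 1[\sigma=\{1,\dots,i-1\}].$$

Assume $\eta\le1/2$, take $B_i$ and $\alpha_i$ as before, and put $\gamma=\varepsilon/(K(n2^K+1))$. There are at most $2^{n2^K}$ choices of $(D_1,\dots,D_{i-1},C)$. So with probability at least $2/3$, a sample of size $O(n2^K/\gamma^2)$ estimates the events of the previous proof, intersected with $G_i$, to within $\gamma$ for all choices at once. In particular, this holds for the rules actually selected.

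Apply Lemma 3 to the restricted measure, with $B$ the set of all annotated copies of locations in $B_i$. The parameter $\alpha_i$ remains valid. A trace in $G_i$ with label $j<i$ has already been counted in $e_j(D_j)$. Hence
$$P(G_i,y\ne i,\mathrm{avoid}(B_i))\le P(y>i,\mathrm{avoid}(B_i))+P(G_i,y<i)\le\eta+E.$$
Thus (2) holds with $\beta_i=\eta+E$. Summing over $i$ gives
$$
\begin{aligned}
E&\le K\eta+72\eta L^2+7\sqrt{2K\eta L(\eta+E)}\\
&\le K\eta+72\eta L^2+49K\eta L+\tfrac12(\eta+E).
\end{aligned}
$$
So $E=O(\eta L(K+L))$, and the true error is at most $E+K\gamma$. ∎

### 4.4 Regression Approach

Theorem 1 limits the accuracy of efficiently computed conjunctive discriminants. Other predictors can get arbitrarily close to $\mathrm{OPT}$.

**Theorem 4.** *For every Markov program and every labeling, an algorithm using*
$$(n+1)^{O(K^3\varepsilon^{-1}\log^2(K/\varepsilon))}$$
*traces returns, with probability at least $2/3$, a predictor with error at most $\mathrm{OPT}+\varepsilon$. It runs in time polynomial in the total length of its sample. The predictor depends only on the set of visited locations.*

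*Proof.* We approximate an optimal discriminant $\Psi$ by polynomials in the variables $\mathbf 1[v\in\tau]$, and then adapt the regression method of [16].

*Approximation.* Put
$$\delta=\frac{\varepsilon}{400K},\qquad d=\Big\lceil\frac{8K\ln^2(4/\delta)}{\delta}\Big\rceil,\qquad r=2dK,\qquad R=4r.$$
With $T_d$ the Chebyshev polynomial of degree $d$, define
$$g(z)=\left(\frac{T_d(1+(\delta-z)/R)}{T_d(1+\delta/R)}\right)^2.$$
We use three standard facts:

- $|T_d|\le1$ on $[-1,1]$, and $T_d$ increases on $[1,\infty)$;
- $|T_d(x)|\le(2|x|)^d$ for $|x|\ge1$;
- $T_d(1+x)\ge\frac12e^{d\sqrt x/2}$ for $0\le x\le1$.

They show that $g(0)=1$, that $0\le g\le1$ on $[0,2R]$, that $g\le\delta$ on $[\delta,2R]$, and that $g(z)\le(2z/R)^{2d}$ for $z>2R$.

For $j<K$, let $Z_j$ be the score of Lemma 2 for $B_j$, and put $Z_K=0$. Define
$$q_i^*=g(Z_i)\prod_{j<i}(1-g(Z_j)),\qquad i=1,\dots,K.$$
These polynomials have degree at most $r$. Let $\mathbf e_\Psi$ be the unit vector of the label $\Psi(\tau)$, and let $W=\max_jZ_j$.

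If $W\le2R$, then $q^*$ is the law of the label obtained when each rule $j$ holds independently with probability $g(Z_j)$. Therefore
$$\|q^*-\mathbf e_\Psi\|_1\le2\sum_j\big|g(Z_j)-\mathbf 1[\mathrm{avoid}(B_j)]\big|.$$
By Lemma 2(c), this event contributes at most $4K\delta$ to the expected distance.

If $W>2R$, the distance is at most $2K(2W/R)^r$. By Lemma 2(b), this event contributes at most
$$2K^2(2/R)^rr!\le2K^22^{-r}\le\delta.$$
Altogether,
$$\mathbb E\|q^*-\mathbf e_\Psi\|_1\le5K\delta.\tag{3}$$

*Algorithm.* Write $x^+=\max(x,0)$. Over all $K$-tuples $q$ of polynomials of degree at most $r$, minimize the empirical mean of
$$\mathrm{loss}(q,y)=1-q_y+\Big(\sum_jq_j^+-1\Big)^+.$$
This is a linear program. For $u\in[0,1]$, predict the least $i$ with $\sum_{j\le i}q_j^+>u$, or $K$ if there is none. Choose the $u$ with the least empirical error.

*Analysis.* For uniform $u$, label $y$ is predicted with probability at least $q_y^+-(\sum_jq_j^+-1)^+$. So the empirical error of the output is at most its empirical loss, which is at most that of $q^*$.

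The loss is $2$-Lipschitz in $\ell_1$, and it equals $\mathbf 1[\Psi(\tau)\ne y]$ at $\mathbf e_\Psi$. By (3) and Markov's inequality, with probability at least $0.9$ the empirical loss of $q^*$ exceeds the empirical error of $\Psi$ by at most $\varepsilon/4$.

Finally, the predictors have at most $J=K(n+1)^r+1$ parameters. Their predictions on $N$ traces are determined by the signs of at most $(K+2^K)N$ linear forms in these parameters. So there are at most $(O(2^KN))^J$ prediction patterns. By the Vapnik–Chervonenkis inequality, $N=\mathrm{poly}(J,1/\varepsilon)$ traces estimate all their errors, and the error of $\Psi$, to within $\varepsilon/4$ with probability at least $0.9$. The theorem follows. ∎

The locations need not be observed if the program is known.

**Corollary 1.** *Let $x\in\{0,1\}^k$ be generated by a known hidden Markov model with $S$ states and possibly time-dependent transitions, and let its binary label be arbitrary. Let $\mathrm{OPT}$ be the least error of a conjunction of literals of $x$. A randomized predictor with error $O(\eta L^2)$ can be learned in time $\mathrm{poly}(k,S,1/\varepsilon)$, and one with error $\mathrm{OPT}+\varepsilon$ in time $(2kS)^{\tilde O(1/\varepsilon)}$.*

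*Proof.* Use triples (position, state, symbol) as locations. A conjunction holds exactly when the trace avoids all locations whose symbol contradicts it. For each training or test string, sample a trace from its posterior by the forward–backward algorithm. These traces follow a Markov program, so Theorems 2 and 4 apply. ∎

## 5 Understanding Timing Clusters with Conjunctions

The results so far compare a learner with the best discriminant. We now give a condition, visible in the running times alone, under which that discriminant is accurate.

Consider a Markov program with one entry and a distinct exit, at which every run stops. Give each transition a real cost $c(u,v)$, and let $T$ be the total cost of a trace.

**Theorem 5.** *Let $I=[a,a+b]$ with $b\ge0$, and let $O=(-\infty,a)\cup(a+b,a+4b]$. Suppose that $P(T\in O)\le\rho$, where $0<\rho\le1$. Then there is a set $B$ of transitions such that the events $T\in I$ and $\mathrm{avoid}(B)$ disagree with probability at most $2\sqrt\rho$.*

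Nothing is assumed about the distribution of $T$ above $a+4b$.

*Proof.* Put $\theta=\sqrt\rho$. If $P(T\in I)<\theta$, let $B$ contain all transitions.

Otherwise, let $\pi(v)$ be the least $z$ such that the remaining time from $v$ lies in $[z,z+b]$ with probability at least $\theta$. Put $\pi(v)=\infty$ if there is no such $z$. The minimum exists because the set of such $z$ is closed and bounded. Define
$$B=\{(u,v):c(u,v)+\pi(v)>\pi(u)+2b\}.$$

Let $X_t$ be the time spent in the first $t$ steps plus $\pi$ of the current location. By the Markov property, $[X_t,X_t+b]$ is the leftmost interval of length $b$ that contains $T$ with conditional probability at least $\theta$, given those steps. In particular, $X_0\le a$.

By Doob's inequality, except with probability $\rho/\theta$, the conditional probability of $T\in O$ stays below $\theta$ throughout the run. Consider such a run. Then $T\notin O$, and $[X_t,X_t+b]$ is never contained in $O$. So at every step,
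$$X_t\in[a-b,a+b]\quad\text{or}\quad X_t>a+3b.\tag{4}$$

If the run avoids $B$, then $X_t$ rises by at most $2b$ per step. By (4), it never exceeds $a+b$. At the exit $X_t=T-b$, so $T\le a+2b$, and hence $T\in I$.

Conversely, suppose that the conditional probability of $T\in I$ stays at least $\theta$. Then $X_t\in[a-b,a]$ at all steps, so the run avoids $B$. By stopping the first time that this conditional probability falls below $\theta$, we see that the runs on which it does so and $T\in I$ have probability at most $\theta$.

The total disagreement is at most $\rho/\theta+\theta=2\sqrt\rho$. ∎

Suppose that transitions are instrumented and that traces are labeled by whether $T\in I$. Theorems 2 and 5 then show that Greedy explains the fastest cluster with error $O(\sqrt\rho\log^2(2/\rho))$, from $\mathrm{poly}(n,1/\rho)$ traces. It needs neither the costs nor the branch probabilities. Negating the costs gives the same statement for the slowest cluster.

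## 6 Related Work

**Trace discrimination.** The problem, conjunctive discriminants and the scheme of learning one label at a time come from [17]. That paper treats arbitrary trace sets and gives no approximation guarantee for a polynomial-time method. Our results concern its conjunctive discriminants; we do not analyze its decision-tree learner.

**Agnostic learning without distributional assumptions.** Awasthi, Blum and Sheffet [2] obtained an $n^{1/3+\alpha}$ approximation for every constant $\alpha>0$, with a predictor that is not a conjunction. Chlamtáč, Makarychev and Vakilian [7] obtained $\tilde O(n^{1/3})$ with a conjunction, through Red-Blue Set Cover. For error $\mathrm{OPT}+\varepsilon$ with constant $\varepsilon$, the algorithms in [5, 8] take time $2^{\tilde O(n^{1/3})}$. On Markov programs, our ratio does not depend on $n$, and the time for constant $\varepsilon$ is polynomial.

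**Restricted distributions.** Polynomial regression [16] learns conjunctions agnostically under product and symmetric distributions [4, 11]. The time bound there is $n^{O(\log(1/\varepsilon))}$ [11], which depends on $\varepsilon$ more mildly than ours. Both families are hidden Markov models with polynomially many states. Kanade and Mossel [9] study learning under Markov random fields using spectral conditions. Lemma 2 needs no mixing or spectral assumption.

**Techniques.** Last-exit weights and their moment bounds are classical [3, 13]. Our contribution is to use them to control adversarial labels, to reapply them after each greedy step and each completed rule, and to derive polynomial approximations from them. Theorem 5 is a one-sided analogue, for Markov programs, of the Friedgut–Kalai–Naor theorem [14]. Disjunctions arise similarly in Filmus's version for unbalanced slices [12].

## 7 Conclusion

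**Summary.** When traces are runs of a finite Markov program on the observed locations, conjunctive discriminants can be learned nearly optimally under arbitrary labels. For two labels, a greedy algorithm loses only a squared logarithm of the inverse error. Contextual rules extend this to any fixed number of labels, and regression approaches the optimum in polynomial time for each fixed accuracy and number of labels.

**Future Work.** We do not know whether the factor $L^2$ can be replaced by a constant, or whether Theorem 3 holds without contexts. Recursive programs are also open. Their control state includes a call stack, so the weights in Lemma 2 would depend on more than the current location.
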